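# How Fragile Can Every Cut Be? The Coverage Limit for Community Recovery, to Second Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Two communities are to be recovered from noisy pairwise parities on $n$ vertices arranged along a line. We ask how few samples can cross each point of the line when the sampling design is non-adaptive but otherwise arbitrary. For a fixed error rate, and for either Poisson or deterministic sample counts, the limit is
$$\frac{\log n}{I}-(\kappa+o(1))\frac{\log n}{I^2(\log\log n)^2},$$
with explicit constants $I,\kappa>0$. Below it, no design allows a non-vanishing correlation with the truth. Above it, a dyadic design and a linear-time algorithm correctly label all but a vanishing fraction of the vertices. The saving in the second term is impossible with a polylogarithmic locality radius.

## 1 Introduction

Chen, Kamath, Suh and Tse [1] studied the recovery of two communities when noisy parities are available only between nearby vertices. On a ring of radius $r\gtrsim\log^3 n$, they showed that exact recovery needs asymptotically the same number of samples as on the complete graph, and they reached this limit in nearly linear time. They also treated lines, and nonuniform sampling rates of bounded ratio. In these models the cuts across the line are strong: on the order of $r\log n$ samples cross a typical point. Their closing section asks about graphs that are far from spatially invariant or that have fragile cuts.

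This paper determines how weak these cuts can all be at once. The *coverage* of a point is the expected number of samples that cross it. We allow a different sampling rate for every pair, and find the least coverage at which any estimator beats random guessing.

Counting the ways to switch all labels beyond a point suggests the answer $(\log n)/I$, where $I$ is the error exponent that governs [1]. We prove that this leading term is a lower bound for every non-adaptive design. We also construct a multi-scale design that beats it by order $\log n/(\log\log n)^2$, and prove that this saving is optimal, including its constant.

The closest earlier result is that of Kamath, Şaşoğlu and Tse [2], who found the exact recovery threshold for translation-invariant Poisson designs of bounded range. Their result already shows that coverage $(1+o(1))(\log n)/I$ suffices. Their converse, like those of [1, 3], concerns exact recovery. For weak recovery, the standard general converse is information percolation [4, 5], which loses a constant factor here (Remark 2). The competition between a cut and the logarithm of a length is classical for one-dimensional ferromagnets and percolation [6, 7, 8]; see [9] for recent work. To our knowledge, neither the sharp converse for arbitrary designs nor the second-order term was known.

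The proofs are self-contained, but several ideas are borrowed. The second-order term is of the type discovered by Brunet and Derrida [10] for fronts with a cutoff. Cosine test functions and second moments of confined walks come from that literature [10, 11, 12]. The first-hit identity in Lemma 4 follows Benjamini, Pemantle and Peres [13], and isolating a vertex at many scales follows [7, 8]. The decoder uses the likelihood calculus of coding theory [14, 15].

Section 2 gives the model, Section 3 the main results, and Section 4 two extensions. Section 5 lists open questions. All proofs are in the appendices.

## 2 Problem Formulation and a Motivating Application

### 2.1 Sampling model

**Labels and noise.** Vertices $1,\dots,n$ carry independent uniform labels $X_i\in\{\pm1\}$. A sample on the pair $\{i,j\}$ equals $X_iX_j\xi$. The noise signs $\xi$ are independent, with $\mathbb P(\xi=-1)=\theta$ for a fixed $\theta\in(0,1/2)$. We write $Y$ for all the data.

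**Designs.** Each pair $e$ receives $N_e$ samples, independently of the labels. We consider two models.

- In a *Poisson design*, the $N_e$ are independent Poisson variables with arbitrary means. This is the model of [1, Section 4.1] with all restrictions on the weights removed.
- In a *fixed design*, the $N_e$ are arbitrary deterministic integers.

**Coverage.** *Gap* $g$ lies between vertices $g$ and $g+1$. A pair $e=\{i,j\}$ with $i<j$ has length $|e|=j-i$ and *covers* gaps $i,\dots,j-1$. Put
$$c(g)=\sum_{e\text{ covers }g}\mathbb E N_e,\qquad c(n)=0.$$

### 2.2 Goal: beating random guessing

The *overlap* of an estimator $\hat X$, and the best *advantage* in guessing one parity, are
$$\mathsf{ov}(\hat X)=\mathbb E\Big|\frac1n\sum_i\hat X_iX_i\Big|,\qquad \mathsf{adv}(u,v)=\mathbb E\big|\mathbb E[X_uX_v\mid Y]\big|.$$
Weak recovery means that the overlap stays bounded away from zero. Our lower bounds under the uniform prior imply minimax lower bounds. The guarantee for our algorithm holds for every labeling.

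### 2.3 Haplotype phasing

In the application of [1, 2], vertices are heterozygous sites on a chromosome and samples are mate-pair reads. Then $c(g)$ is the physical coverage between two consecutive sites. Theorem 2 bounds the number of sites that can be phased together at a given physical coverage, whatever the insert sizes and their positions.

### 2.4 Metrics and notation

Logarithms are natural unless a base is shown, and implicit constants depend only on $\theta$. Let
$$\sigma=\log\frac{1-\theta}{\theta},\qquad b=2\sqrt{\theta(1-\theta)}=e^{-\mathsf{KL}(0.5\|\theta)},\qquad \phi_h=b\cos\frac{\pi}{2h}\quad(h\ge2).$$
The constants in the two models are as follows.

| Design | $I$ | $\kappa$ | $I_h$ |
|---|---|---|---|
| Poisson | $1-b$ | $b\pi^2\sigma^2/8$ | $1-\phi_h$ |
| Fixed | $-\log b$ | $\pi^2\sigma^2/8$ | $-\log\phi_h$ |

In both models,
$$\mathbb E\,\phi_h^{N_e}=e^{-I_h\mathbb EN_e},\qquad I\le I_h=I+\frac{\kappa}{(\sigma h)^2}+O(h^{-4}).\tag{1}$$

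## 3 Main Results

### 3.1 Design and algorithm

Suppose for now that the vertices are $0,\dots,2^T$. A *link* of level $j\in\{0,\dots,T\}$ is a pair $\{(i-1)2^j,i2^j\}$. The *dyadic design* takes $k_j$ samples on every link of level $j$, or a Poisson number with mean $k_j$. Every gap then has coverage $\sum_jk_j$. Appendix B specifies the $k_j$ and handles general $n$.

Write $x\boxplus y=2\operatorname{artanh}\big(\tanh\frac x2\tanh\frac y2\big)$.

> **Algorithm 1: Dyadic-Stitching**
>
> 1. **Upward pass.** Process the links in increasing order of level. Set $L_e$ to $\sigma$ times the sum of the samples on $e$. If $e$ has positive level, add $L_{e'}\boxplus L_{e''}$, where $e'$ and $e''$ are its two halves.
> 2. **Ends.** Set $\hat X_0=1$ and $\hat X_{2^T}=\operatorname{sign}L_{\{0,2^T\}}$.
> 3. **Downward pass.** Process the links $\{u,v\}$ of positive level in decreasing order. For the midpoint $m$, set
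> $$\hat X_m=\operatorname{sign}\big(\hat X_uL_{\{u,m\}}+\hat X_vL_{\{m,v\}}\big).$$

The number of real operations is linear in $n$ plus the number of samples.

### 3.2 Theoretical guarantees: minimum coverage

Define
$$c^*=\frac{\log n}{I}-\frac{\kappa\log n}{I^2(\log\log n)^2},\qquad \Delta=\frac{\log n\,\log\log\log n}{(\log\log n)^3}.$$

**Theorem 1.** *Fix $\theta\in(0,1/2)$ and either sampling model. There is a constant $C$ such that the following hold as $n\to\infty$.*

*(a) In every design with $\max_gc(g)\le c^*-C\Delta$, every estimator has overlap $o(1)$.*

*(b) For each $\delta\in[1/\log n,1/3]$, there is a dyadic design with $\max_gc(g)\le c^*+C\Delta$ and $O(n\log(1/\delta))$ expected samples on which Algorithm 1 has overlap at least $1-\delta-O((\log\log n)^{-3})$.*

**Remark 1.** The ordering of the vertices is arbitrary. For fixed designs, part (a) therefore says that every measurement multigraph allowing weak recovery has cutwidth at least $c^*-C\Delta$. Part (b) shows that this is sharp.

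**Remark 2.** Information percolation [4, 5] erases each sample with probability $1-(1-2\theta)^2=b^2$. On a path with equal rates, it gives a converse only up to coverage about $(\log n)/(1-b^2)$ in the Poisson model and $(\log n)/(-2\log b)$ in the fixed model. Our proof compares with erasure at the larger probability $\phi_h$.

### 3.3 Bottlenecks for weak recovery

This subsection is heuristic and is not used in the proofs.

Consider switching all labels to the right of a gap. The data fail to reject this switch with probability about $e^{-Ic}$. Summing over gaps, in the manner of [1, Section 3.2.2], predicts the threshold $(\log n)/I$. At $c=c^*$ this sum diverges, so most of these switches must do little harm.

To see why, add up the evidence against a switch from the shortest samples to the longest. Given that the total is near zero, the running log-likelihood ratio behaves like a symmetric walk with steps $\pm\sigma$. Suppose that, at each scale, a stretch of the line contains a plausible switch with probability $z$. The weakest gap in a typical stretch then has evidence $w\approx2\log(1/z)$.

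If the walk rises above $w$, its gap is overtaken by a weaker neighbor. If it falls below $-w$, the switch can be undone at that neighbor and causes only a local error. So only walks confined to $[-w,w]$ matter. Confinement costs an extra factor $\exp(-\kappa c/w^2)$.

A vertex is mislabeled when it lies between two switches. This has probability about $z^2$ at each of about $\log n$ scales. The critical value is thus $z\approx(\log n)^{-1/2}$, which gives $w\approx\log\log n$ and the formula for $c^*$.

### 3.4 Theoretical guarantees: inhomogeneous and short-range designs

Theorem 1(a) follows from a stronger statement, which does not involve $n$ and allows other gaps to have arbitrarily high coverage.

**Theorem 2.** *Fix $\theta$ and either model, and let $c$ be sufficiently large. In every design, for every vertex $u$, the number of vertices $v$ with $c(v)\le c$ and $\mathsf{adv}(u,v)\ge(\log c)^{-5}$ is at most*
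$$\exp\Big(Ic+\frac{\kappa c}{(\log c)^2}+O\Big(\frac{c\log\log c}{(\log c)^3}\Big)\Big).$$

Long samples are necessary for the second-order saving.

**Theorem 3.** *In either model, suppose that only pairs of length at most $r$ are sampled and that*
$$\max_gc(g)\le\frac{\log(n/r)-2\log\log n}{I}.$$
*Then every estimator has overlap $o(1)$.*

In particular, the dyadic design works at a coverage where every design with $\log r=o(\log n/(\log\log n)^2)$ fails.

## 4 Extension: Other Sampling Budgets

### 4.1 Total length

One may instead limit the *span* $\sum_e|e|\,\mathbb EN_e=\sum_gc(g)$. It is then optimal, to second order, to cover part of the line at the critical level and ignore the rest.

**Theorem 4.** *Fix $\alpha\in(0,1)$. In either model, the least span that allows overlap at least $\alpha$ is*
$$\alpha n\Big(c^*+o\Big(\frac{\log n}{(\log\log n)^2}\Big)\Big).$$

### 4.2 Adaptive sampling

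Now let each pair be chosen after seeing the earlier answers, and let $c(g)$ again be the expected number of samples covering $g$. This changes the leading constant but not the order. The order is the same as for computing a parity from noisy queries to single bits [16].

**Theorem 5.** *For $n\ge3$, every adaptive scheme with overlap at least $1-\delta$ satisfies*
$$\frac1{n-1}\sum_gc(g)\ge\frac{(1-3\delta)\log(n-1)-\log4}{(1-2\theta)\sigma}.$$
*Adaptive coverage $(1+o(1))\log n/((1-2\theta)\sigma)$ suffices for exact recovery.*

## 5 Discussion

The exponent of [1] sets the leading coverage requirement for all Poisson designs, even for weak recovery. Sampling at many scales lowers that requirement by a sharp second-order amount. These statements are asymptotic, and our error terms give no useful estimate at the size of a chromosome.

Several questions remain. The dyadic design is not translation invariant, and we do not know whether rates depending only on distance can attain $\kappa$. Rates proportional to $|e|^{-2}$, with extra samples on adjacent pairs, are a natural candidate. The third-order term is open, as are the analogous limits for more communities and for the multi-linked samples of [1].

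## Appendix A: Preliminaries

The four lemmas below are proved in Appendix E. The first is used for the algorithm.

**Lemma 1.** *Let $w\ge6$ and $f(x)=\operatorname{sech}(x/2)\cos(\pi x/2w)$. For all real $x,y$:*

*(a) $\operatorname{sech}\frac{x\boxplus y}2\le\operatorname{sech}\frac x2+\operatorname{sech}\frac y2$;*

*(b) $f(x\boxplus y)\le f(x)+f(y)+90e^{-w/2}$;*

*(c) $\operatorname{sech}(x/2)\le wf(x)+30we^{-w/2}$.*

The other three are used for the lower bound, where we allow several pairs to have the same endpoints. Let $\omega$ denote the *noise*: the count $N_e$ and the ordered list of noise signs on each pair. Call a nonnegative integrable $W(\omega)$ *balanced* for $(u,v)$ if $\mathbb E[WX_uX_v\mid Y]=0$. Nonnegative linear combinations of balanced functions are balanced.

**Lemma 2.** *If $W$ is balanced, then $\mathsf{adv}(u,v)\le\mathbb E|1-W|$. Moreover, let $S$ be a vertex set containing exactly one of $u,v$. Then $W$ is balanced if $\mathbb P(\omega)W(\omega)$ is unchanged by negating all signs on the pairs with exactly one endpoint in $S$.*

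Fix an integer $h\ge2$. Give each pair the *weight* $a_e=I_h\mathbb EN_e$, and write $a(F)=\sum_{e\in F}a_e$.

For a set $F$ of pairs, list its noise signs in increasing order of right endpoint, breaking ties in a fixed way. Let $S_F$ be their sum. Call $F$ *confined* if $|S_F|\le1$ and all partial sums of the list have absolute value less than $h$. Define
$$\chi_F=e^{-\sigma S_F/2}\,\mathbf 1\{F\text{ is confined}\}.$$
A sign equals $s$ with probability $\frac b2e^{\sigma s/2}$. Hence, given counts with total $N$ on $F$,
$$\mathbb P(\text{signs on }F)\,\chi_F=(b/2)^N\,\mathbf 1\{F\text{ is confined}\}.\tag{2}$$
This is unchanged when all signs on $F$ are negated.

In the next two lemmas, fix any family of pairs, and let $F_g$ be its members that cover $g$.

**Lemma 3.** *Every $F$ satisfies $\chi_F\le e^{\sigma/2}$ and $\mathbb E\chi_F\ge e^{-a(F)}/h$. All gaps $g,g'$ satisfy*
$$\mathbb E[\chi_{F_g}\chi_{F_{g'}}]\le3e^{\sigma h/2}e^{-a(F_g\cup F_{g'})}.$$

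In the auxiliary *erasure model*, each pair $e$ is erased independently with probability $e^{-a_e}$. A gap $g$ is *bare* if all of $F_g$ is erased.

**Lemma 4.** *Let $A$ be a nonempty set of gaps, and let $p$ be the probability that it contains a bare gap. Some nonnegative linear combination $V_A$ of the $\chi_{F_g}$, $g\in A$, satisfies*
$$\mathbb EV_A=1,\qquad\mathbb EV_A^2\le6h^2e^{\sigma h/2}/p.$$

## Appendix B: Performance Guarantees of Dyadic-Stitching

We prove Theorem 1(b).

### B.1 Parameters

Let $T$ be minimal with $2^T\ge n-1$. Let $i\in\{0,\dots,2^T\}$ stand for the real vertex $\min(i+1,n)$. If both ends of a link stand for vertex $n$, its parity is known and the decoder simulates its samples. If several links stand for the same pair, the samples of that pair are divided among them, at random in the Poisson model. Every real gap has coverage $\sum_jk_j$.

Set
$$w=\log\log n+11\log\log\log n,\quad h=w/\sigma,\quad j_0=\lceil w\rceil,\quad\gamma=\frac{\log2+w^{-3}}{I_h}.$$
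Here $h$ need not be an integer. Take
$$k_0=\Big\lceil\frac{\log(1/\delta)}I\Big\rceil,\qquad k_j=\Big\lceil\frac{\log4}I\Big\rceil\ \ (1\le j\le j_0),\qquad k_j=\lfloor j\gamma\rfloor-\lfloor(j-1)\gamma\rfloor\ \ (j>j_0).$$
By (1), the coverage is $T\gamma+O(\log\log n)=c^*+O(\Delta)$. The expected number of samples is at most $\sum_jk_j2^{T-j}=O(n\log(1/\delta))$.

### B.2 The upward pass

For a link $\{u,v\}$ of level $j$, put $\Lambda_j=X_uX_vL_{\{u,v\}}$. Since $\boxplus$ is odd in each argument, $\Lambda_j$ depends only on the noise. For $j\ge1$,
$$\Lambda_j=(\Lambda'\boxplus\Lambda'')+\sigma\sum\xi,\tag{3}$$
where $\Lambda',\Lambda''$ are independent copies of $\Lambda_{j-1}$ and the sum is over the link's own samples.

Under uniform labels on $0,\dots,2^T$, the number $L_e$ is the exact log-likelihood ratio for the parity of $e$, given the samples on $e$ and its descendants. The same is true of $L_{e'}\boxplus L_{e''}$, given the descendants alone. So for $\Lambda=\Lambda_j$ or $\Lambda=\Lambda'\boxplus\Lambda''$, the measure $e^{-x/2}\mathbb P(\Lambda\in dx)$ is even. Consequently, for real $\tau$,
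$$\mathbb E\,e^{-\Lambda/2+\mathrm i\tau\Lambda}=\mathbb E[\operatorname{sech}(\Lambda/2)\cos(\tau\Lambda)].\tag{4}$$

Let $B_j$ and $\Psi_j$ be the values of (4) for $\Lambda_j$ at $\tau=0$ and at $\tau=\pi/2w$, respectively. The left side of (4) is multiplicative over independent summands, and one sample contributes the factor $b\cos(\tau\sigma)$. Thus (3) and Lemma 1(a), (b) give
$$B_j\le2e^{-Ik_j}B_{j-1},\qquad\Psi_j\le2e^{-I_hk_j}\big(\Psi_{j-1}+45e^{-w/2}\big).\tag{5}$$

We have $B_0=e^{-Ik_0}\le\delta$, so $B_j\le\delta2^{-j}$ for $j\le j_0$. In particular, $\Psi_{j_0}\le B_{j_0}\le e^{-w/2}$.

Beyond $j_0$, any $s$ consecutive $k_j$ sum to at least $s\gamma-1$. The corresponding factors $2e^{-I_hk_j}$ therefore have product at most $e^{I_h}e^{-s/w^3}$. Iterating (5) and then applying Lemma 1(c) gives
$$\Psi_j\le O(w^3e^{-w/2}),\qquad B_j=O(w^4e^{-w/2})\qquad(j>j_0).$$

### B.3 The downward pass

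Measure errors relative to the label of vertex $0$. A vertex $v$ is decoded correctly if two conditions hold:

- The top link has $\Lambda_T>0$.
- Every link with $v$ in its interior has $\Lambda'+\Lambda''>0$ for its two halves.

Indeed, by induction from the top, both ends and the midpoint of each such link are then correct.

There is at most one such link per level. By Markov's inequality, the one of level $j$ fails with probability at most $\mathbb Ee^{-(\Lambda'+\Lambda'')/2}=B_{j-1}^2$. Hence
$$\mathbb P(v\text{ is wrong})\le B_T+\sum_{j<T}B_j^2\le\tfrac43\delta^2+O\big(w^4e^{-w/2}+w^8e^{-w}\log n\big).$$
The last term is $O((\log\log n)^{-3})$. The overlap is at least one minus twice this bound, and $\frac83\delta^2\le\delta$. ∎

## Appendix C: Minimax Lower Bound

The main step is to find one vertex whose label is lost.

**Proposition 1.** *Let $K$ be a power of two, sufficiently large in terms of $\theta$, and let $h$ be an integer with $2\le h\le K$. Consider a design on vertices $0,\dots,M$, and put $T=\lfloor\log_2M\rfloor$. Suppose that*
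$$T\ge K^{30}e^{\sigma h},\qquad I_h\,c(g)\le(1-20/K)\log M\quad\text{for every gap }g.$$
*Then some vertex $v$ has $\mathsf{adv}(0,v)\le(1+3/I)/K$.*

Sections C.1–C.3 prove the proposition, and Section C.4 deduces the theorems.

### C.1 Many windows are good

Repeat the design periodically on $\mathbb Z$, identifying vertex $M$ of each copy with vertex $0$ of the next. Consider the erasure model on all pairs. Let $q(J)$ be the probability that a set $J$ of gaps contains a bare gap. Below, $\operatorname{avg}_x$ averages over $0\le x<M$.

A *scale* is a number $\ell=2^j$ with $0\le j<T$. Its *windows* are the sets of gaps $J(x)=[x-\ell,x+\ell)$. Put
$$G(\ell)=\operatorname{avg}_x\log q([x,x+\ell)),\qquad d_\ell=\log2+G(\ell)-G(2\ell).$$
We have $G(1)\ge-(1-20/K)\log M$ and $G(2^T)\le0$. Telescoping gives
$$\sum_\ell d_\ell\ge(20T/K-1)\log2.\tag{6}$$

Let $q_1,q_2$ be the values of $q$ on the two halves of $J(x)$, and let $q_{12}$ be the probability that both halves contain a bare gap. Then $2\sqrt{q_1q_2}\le q_1+q_2=q(J(x))+q_{12}$. Taking logarithms and averaging,
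$$d_\ell\le\operatorname{avg}_x\frac{q_{12}}{q(J(x))}\le1.\tag{7}$$

For $\ell\ge8K$, put $t=\ell/(8K)$ and
$$R_\ell(x)=\frac{\mathbb P\big(J(x)\text{ contains two bare gaps more than }8t\text{ apart}\big)}{q(J(x))}\in[0,1].$$
If both halves contain bare gaps, either two of them are more than $8t$ apart or $H(x)=[x,x+8t)$ contains one. So
$$q_{12}\le R_\ell(x)\,q(J(x))+q(H(x)).\tag{8}$$

To control the last term, let $x_i=x+16it$ for $0\le i<K/2$. Gaps in different sets $H(x_i)$ are more than $8t$ apart, and the union of these sets lies in every $J(x_i)$. Let $o_i$ be the probability that $H(x_i)$ is the only one of them containing a bare gap. Then
$$q(H(x_i))\le o_i+R_\ell(x_i)\,q(J(x_i)),\qquad\sum_io_i\le\min_iq(J(x_i)).$$
Divide by $q(J(x_i))$, sum over $i$, and average over $x$. This yields
$$\operatorname{avg}_x\frac{q(H(x))}{q(J(x))}\le\frac2K+\operatorname{avg}_xR_\ell(x).$$
Together with (7) and (8), it gives $d_\ell\le2/K+2\operatorname{avg}_xR_\ell(x)$. There are only $\log_2(8K)$ smaller scales, and $T\ge K^{30}$. So (6) implies
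$$\sum_{\ell\ge8K}\operatorname{avg}_xR_\ell(x)\ge5.5\,T/K.\tag{9}$$

At scale $\ell$, call a pair *short* if its length is at most $t$, and *long* otherwise. Define
$$\Phi_\ell(x)=\sum a_e\sqrt{|e|/t},$$
where the sum is over long pairs of the original design with an endpoint in $[x-\ell,x+\ell]$. A given pair occurs for at most $6\ell=48Kt$ values of $x$. Summing over powers of two $t<|e|$ gives
$$\sum_{\ell\ge 8K}\sum_x\Phi_\ell(x)\le164K\sum_ea_e|e|\le164KM\log M\le164KMT.\tag{10}$$

Call a window *good* if
$$\ell\ge8K,\qquad J(x)\subset[0,M),\qquad R_\ell(x)\ge1/K,\qquad\Phi_\ell(x)\le K^3.$$
Windows violating the second condition contribute at most $\sum_\ell2\ell/M\le2$ to (9). Those violating the third contribute at most $T/K$. By (10), those violating the fourth contribute at most $164T/K^2\le T/K$. Since $R_\ell\le1$, there are at least $3MT/K$ good windows.

From now on only the original design is involved.

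### C.2 A good window gives a balanced function

Fix a good window $J$. Assign to each vertex in it the total weight of the long pairs ending there. These vertex weights sum to at most $2K^3$.

We split $J$ into *pieces*, each consisting of at most $t$ consecutive gaps. A vertex is *interior* to a piece if both adjacent gaps belong to the piece. We require the interior vertices of each piece to have total weight at most $1/K$.

To achieve this, first make $16K$ pieces of $t$ gaps. Then scan each from left to right, cutting at a vertex whenever including it would exceed the allowance. Each extra cut uses up weight more than $1/K$. So there are at most $2K^4+16K\le3K^4$ pieces.

Since $R_\ell\ge1/K$, a union bound yields two pieces $A,A'$ with $\min A'-\max A>6t$ and
$$\mathbb P(A\text{ and }A'\text{ both contain bare gaps})\ge\frac{q(J)}{5K^9}.\tag{11}$$

Let $F_g$ now be the set of short pairs covering $g$. No short pair covers gaps in both pieces. Let $p,p'$ be the probabilities that $A,A'$ contain a gap that is bare for the short pairs alone. Let $\mathcal L,\mathcal L'$ be the sets of long pairs covering all of $A$ and all of $A'$, respectively.

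The left side of (11) is at most $pp'e^{-a(\mathcal L\cup\mathcal L')}$. A long pair covering only part of a piece ends at one of its interior vertices, so
$$q(J)\ge p\,e^{-a(\mathcal L)-1/K},\qquad q(J)\ge p'e^{-a(\mathcal L')-1/K}.$$
Square (11) and substitute these three bounds. The weight of $\mathcal L\cap\mathcal L'$ cancels, leaving
$$\frac{e^{a(\mathcal L\triangle\mathcal L')}}{pp'}\le25e^{2/K}K^{18}\le K^{19}.\tag{12}$$

Let $\mathcal Z$ consist of two kinds of exceptional pairs:

- long pairs ending at an interior vertex of $A$ or $A'$, which have total weight at most $2/K$;
- pairs longer than $K^8t$ with an endpoint in the window, which have total weight at most $\Phi_\ell/K^4\le1/K$.

Then
$$\mathbb P(\mathcal Z\text{ receives a sample})\le a(\mathcal Z)/I_h\le3/(IK).\tag{13}$$

Put $\mathcal M=(\mathcal L\triangle\mathcal L')\setminus\mathcal Z$. Apply Lemma 4 to the short pairs and define
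$$W=V_A\,V_{A'}\,\frac{\chi_{\mathcal M}}{\mathbb E\chi_{\mathcal M}}.$$
The three factors depend on disjoint sets of pairs, none in $\mathcal Z$. By Lemmas 3 and 4, (12) and $h\le K$,
$$\mathbb EW=1,\qquad\mathbb EW^2\le36h^5e^{\sigma/2}e^{\sigma h}K^{19}\le K^{25}e^{\sigma h}.\tag{14}$$

Say that the window *serves* the $t$ vertices $v$ with $\max A+t<v\le\max A+2t$. We claim that, for each of them,
$$W\,\mathbf 1\{\mathcal Z\text{ receives no sample}\}\ \text{ is balanced for }(0,v).\tag{15}$$
Expand $W$ as a nonnegative combination of the products $\chi_{F_g}\chi_{F_{g'}}\chi_{\mathcal M}$ with $g\in A$ and $g'\in A'$. The interval $S=\{g+1,\dots,g'\}$ contains $v$ but not $0$. A pair has exactly one endpoint in $S$ when it covers exactly one of $g,g'$. Outside $\mathcal Z$, these pairs form the disjoint union $F_g\cup F_{g'}\cup\mathcal M$. So (2) and Lemma 2 prove (15), term by term.

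We also record where the pairs used by $W$ lie. Each covers a gap of $A$ or $A'$, so it has an endpoint at distance more than $t$ from $v$. Each has length at most $K^8t$, because a member of $\mathcal M$ ends between the two pieces and is not in $\mathcal Z$. Thus both of its endpoints are within $2\ell+K^8t\le K^9t$ of $v$.

### C.3 Averaging over scales

A good window serves $t$ vertices, and a vertex is served by at most $2\ell=16Kt$ windows of scale $\ell$. There are at least $3MT/K$ good windows, so some vertex $v$ is served at $T/(6K^2)$ or more scales.

Keep every $(9\log_2K)$-th of these scales, with one serving window for each. This leaves $s\ge T/K^3$ scales whose successive ratios are at least $K^9$. By the last paragraph of Section C.2, the resulting $W_1,\dots,W_s$ use disjoint sets of pairs. They are therefore independent.

Apply Lemma 2 to the average of the $s$ balanced functions (15). Each $W_i$ is independent of the counts on its own exceptional set. So (13) and (14) give
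$$\mathsf{adv}(0,v)\le\sqrt{\operatorname{Var}\Big(\frac1s\sum_iW_i\Big)}+\frac3{IK}\le\sqrt{\frac{K^{28}e^{\sigma h}}T}+\frac3{IK}\le\frac{1+3/I}K.$$
This proves Proposition 1. ∎

### C.4 Proofs of Theorems 2 and 1(a)

**Theorem 2.** Let $K$ be the power of two in $[(\log c)^6,2(\log c)^6)$, and set
$$h=\Big\lfloor\frac{\log c-31\log K}{\sigma}\Big\rfloor.$$
For large $c$ we have $2\le h\le K$, $K^{30}e^{\sigma h}\le c/K$ and $(1+3/I)/K<(\log c)^{-5}$.

Suppose that $v_0<\dots<v_M$ are vertices counted in the theorem, all on one side of $u$. Cut the line at gaps $v_0,\dots,v_{M-1}$. This gives $M+1$ blocks, with $v_k$ in block $k$ and $u$ in an end block.

Reveal all parities within each block. This can only increase advantages. What remains is a design on the blocks, with independent uniform labels, the same noise, and coverage at most $c$ at every gap. Reflect it if necessary so that $u$ is in block $0$.

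If $(1-20/K)\log M\ge I_hc$, then $\lfloor\log_2M\rfloor\ge c/K$ and Proposition 1 applies. Some $v_k$ then has $\mathsf{adv}(u,v_k)<(\log c)^{-5}$, a contradiction. Therefore, by (1) and $\sigma h=\log c-O(\log\log c)$,
$$\log M<\frac{I_hc}{1-20/K}=Ic+\frac{\kappa c}{(\log c)^2}+O\Big(\frac{c\log\log c}{(\log c)^3}\Big).$$
Counting both sides of $u$, and $u$ itself, changes only the error term. ∎

**Theorem 1(a).** Put $c=c^*-C\Delta$ and, in an arbitrary design, let $U=\{v:c(v)\le c\}$. For a sufficiently large $C$, the bound of Theorem 2 is at most $ne^{-\Delta}$. So every estimator satisfies
$$\mathbb E\Big(\sum_{v\in U}\hat X_vX_v\Big)^2\le\sum_{u,v\in U}\mathsf{adv}(u,v)\le n^2\big(e^{-\Delta}+(\log c)^{-5}\big).\tag{16}$$
It follows that
$$\mathsf{ov}(\hat X)\le\frac{\#\{g:c(g)>c^*-C\Delta\}}n+O\big((\log\log n)^{-5/2}\big).\tag{17}$$
Under the hypothesis of Theorem 1(a), the first term is zero. ∎

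## Appendix D: Proofs of Theorems 3–5

**Theorem 3.** Let $c=\max_gc(g)$, and let $F_g$ contain all sampled pairs of the design that cover $g$. Define $\chi_F$ with only the condition $|S_F|\le1$. A sum of $N$ fair signs lies in $[-1,1]$ with probability at least $1/(N+1)$. So (2) gives
$$\mathbb E\chi_{F_g}\ge\mathbb E\frac{b^N}{N+1}\ge\frac{e^{-Ic}}{c+1},$$
where $N$ counts the samples covering $g$. In the Poisson model, the last step tilts the law of $N$ by $b^N$ and applies Jensen's inequality.

Between $u$ and $v$, choose $s=\lfloor|u-v|/r\rfloor$ gaps spaced $r$ apart. Their sets $F_g$ are disjoint, so the variables $\chi_{F_g}/\mathbb E\chi_{F_g}$ are independent. Each is balanced, by Lemma 2 with $S=\{g+1,\dots,n\}$. Averaging them gives
$$\mathsf{adv}(u,v)^2\le e^{\sigma/2}(c+1)e^{Ic}/s.$$
The hypothesis gives $1\le e^{Ic}\le n/(r\log^2n)$. So for each fixed $\epsilon>0$, the bound tends to zero uniformly over $|u-v|\ge\epsilon n$. The first inequality in (16), applied to all vertices, completes the proof. ∎

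**Theorem 4.** By (17), overlap $\alpha$ requires at least $(\alpha-O((\log\log n)^{-5/2}))n$ gaps of coverage above $c^*-C\Delta$. This is the lower bound.

For the upper bound, apply Theorem 1(b) to the first $n'=\lceil\alpha n(1+(\log\log n)^{-5/2})\rceil$ vertices with $\delta=1/\log n'$. Guess the other labels at random, which by Jensen's inequality does not decrease $\mathbb E|\sum_i\hat X_iX_i|$. The overlap is then at least $\alpha$ for large $n$. Replacing $n$ by $n'$ changes $c^*$ by a bounded amount. ∎

**Theorem 5.** Let $G$ be an independent uniform gap, and let $X'$ be $X$ with all labels to the right of $G$ reversed. Include the scheme's randomness in $Y$.

Compare the law of $(X',Y)$ given $G=g$ with the law of $(X,Y)$. By the chain rule, their relative entropy is $(1-2\theta)\sigma c(g)$, since only samples covering $g$ contribute. Therefore the mutual information between $G$ and $(X',Y)$ is at most $(1-2\theta)\sigma\sum_gc(g)/(n-1)$.

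Let $Q$ be the set of vertices where $\hat X_iX_i$ takes its minority sign, so that $\mathbb E|Q|\le\delta n/2$. Call $g$ *bad* if some interval ending at $g$ or starting at $g+1$ has at least half its vertices in $Q$. Greedy covering by disjoint intervals, once in each direction, shows that there are at most $4|Q|$ bad gaps. Hence $G$ is bad with probability at most $3\delta$.

If $G$ is not bad, it is the unique maximizer or the unique minimizer of $k\mapsto\sum_{i\le k}\hat X_iX_i'$. Fano's inequality for lists of size two now bounds the mutual information below by $(1-3\delta)\log(n-1)-\log4$. This proves the first claim.

For the second, sample each adjacent pair until its answers sum to $\pm k$, where $k=\lceil(\log n+\log\log n)/\sigma\rceil$. By the gambler's ruin formula, each decision errs with probability at most $e^{-\sigma k}=o(1/n)$ and uses at most $k/(1-2\theta)$ samples in expectation. ∎

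## Appendix E: Proofs of Auxiliary Lemmas

### E.1 Proof of Lemma 1

By symmetry, take $x,y\ge0$. Then $z=x\boxplus y$ satisfies $0\le z\le\min(x,y)$ and
$$\operatorname{sech}^2\tfrac z2=1-\tanh^2\tfrac x2\tanh^2\tfrac y2\le\operatorname{sech}^2\tfrac x2+\operatorname{sech}^2\tfrac y2.\tag{18}$$
This proves (a).

Put $\tau=\pi/2w$ and $\psi(x)=\cosh(x/2)\cos(\tau x)$. We claim that $\psi$ is nondecreasing on $[0,w-4]$, which means $\tau\tan(\tau x)\le\frac12\tanh(x/2)$ there. The left side is convex, the right side is concave, and both vanish at zero. So it suffices to check $x=w-4$, where
$$\tau\cot(4\tau)\le\tfrac14\le\tfrac12\tanh\tfrac{w-4}2.$$

Define $\tilde f(x)=\operatorname{sech}^2(x/2)\,\psi(\min(x,w-4))$. By (18) and the claim, $\tilde f(z)\le\tilde f(x)+\tilde f(y)$. The functions $f$ and $\tilde f$ agree on $[0,w-4]$. Beyond that point, both have absolute value at most $\operatorname{sech}\frac{w-4}2\le15e^{-w/2}$. So $|f-\tilde f|\le30e^{-w/2}$, which proves (b).

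On $[0,w-4]$ we have $\cos(\tau x)\ge\sin(2\pi/w)\ge1/w$. Beyond it, $|f(x)|\le\operatorname{sech}(x/2)\le15e^{-w/2}$. These two bounds prove (c). ∎

### E.2 Proof of Lemma 2

If $W$ is balanced, then $\mathbb E[X_uX_v\mid Y]=\mathbb E[(1-W)X_uX_v\mid Y]$. This gives the first claim.

For the second, reverse the labels in $S$ and negate the noise signs on pairs with exactly one endpoint in $S$. This involution preserves $Y$ and preserves the joint probability multiplied by $W$. It reverses $X_uX_v$, so the terms of $\mathbb E[WX_uX_v\mid Y]$ cancel in pairs. ∎

### E.3 Proof of Lemma 3

The bound $\chi_F\le e^{\sigma/2}$ is immediate. For the others, condition on the counts and write $N(F)=\sum_{e\in F}N_e$.

Let $P$ be the transition matrix of simple random walk on $\{-h+1,\dots,h-1\}$, killed on leaving this set. It is symmetric, with norm $\rho=\cos(\pi/2h)$ and unit top eigenvector $s\mapsto h^{-1/2}\cos(\pi s/2h)$.

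For even $N$, the spectral decomposition gives $P^N(0,0)\ge\rho^N/h$. For odd $N$, a surviving walk that is at $0$ at time $N-1$ is confined whatever its last step. So $N$ fair signs are confined with probability at least $\rho^N/h$. By (2) and (1),
$$\mathbb E\chi_F\ge\mathbb E\,\phi_h^{N(F)}/h=e^{-a(F)}/h.$$

Now take $g\le g'$, and write $F=F_g$ and $F'=F_{g'}$. As in (2),
$$\mathbb P(\text{signs on }F\cup F')\,\chi_F\chi_{F'}=(b/2)^{N(F\cup F')}e^{-\sigma S_{F\cap F'}/2}\,\mathbf 1\{F,F'\text{ are confined}\}.$$
The set $F\cap F'$ consists of the members of $F$ with right endpoint beyond $g'$. It is therefore a final segment of the list for $F$, and confinement of $F$ implies $|S_{F\cap F'}|\le h$.

It remains to bound the probability that both sets are confined under fair signs. Fix some signs in a list and leave $k$ of them fair. The probability of confinement is then the inner product of $\mathbf 1_{\{-1,0,1\}}$ with a product of matrices applied to $\mathbf 1_{\{0\}}$. Each fair sign contributes $P$, and each fixed sign contributes a truncated shift of norm at most one. So the probability is at most $\sqrt3\,\rho^k$, wherever the fixed signs occur.

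Apply this first to $F$, and then to $F'$ given the signs on $F$. Both are confined with probability at most $3\rho^{N(F\cup F')}$. The conditional expectation of $\chi_F\chi_{F'}$ is thus at most $3e^{\sigma h/2}\phi_h^{N(F\cup F')}$. Averaging over the counts with (1) completes the proof. ∎

### E.4 Proof of Lemma 4

Let $\nu(g)$ be the probability that $g$ is the leftmost bare gap of $A$, so that $\sum_g\nu(g)=p$. For $g\le g'$, the pairs in $F_{g'}\setminus F_g$ cover no gap at or to the left of $g$. Decomposing the event that $g'\in A$ is bare according to the leftmost bare gap therefore gives
$$e^{-a(F_{g'})}=\sum_{g\le g'}\nu(g)\,e^{-a(F_{g'}\setminus F_g)}.$$
Equivalently, $\sum_{g\le g'}\nu(g)e^{a(F_g\cap F_{g'})}=1$. Multiplying by $\nu(g')$ and summing,
$$\sum_{g,g'\in A}\nu(g)\nu(g')\,e^{a(F_g\cap F_{g'})}\le2p.$$
Set $V_A=p^{-1}\sum_g\nu(g)\chi_{F_g}/\mathbb E\chi_{F_g}$. Its mean is one, and Lemma 3 gives
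$$\mathbb EV_A^2\le\frac{3h^2e^{\sigma h/2}}{p^2}\sum_{g,g'}\nu(g)\nu(g')\,e^{a(F_g\cap F_{g'})}\le\frac{6h^2e^{\sigma h/2}}p.\qquad∎$$

## References

[1] Y. Chen, G. Kamath, C. Suh and D. Tse. Community recovery in graphs with locality. arXiv:1602.03828, 2016.

[2] G. Kamath, E. Şaşoğlu and D. Tse. Optimal haplotype assembly from high-throughput mate-pair reads. arXiv:1502.01975, 2015.

[3] Y. Chen, C. Suh and A. Goldsmith. Information recovery from pairwise measurements. arXiv:1504.01369, 2015.

[4] Y. Polyanskiy and Y. Wu. Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195, 2018.

[5] E. Abbe and E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.* 30, 2020.

[6] D. Thouless. Long-range order in one-dimensional Ising systems. *Phys. Rev.* 187, 1969.

[7] M. Aizenman and C. Newman. Discontinuity of the percolation density in one dimensional $1/|x-y|^2$ percolation models. *Comm. Math. Phys.* 107, 1986.

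[8] H. Duminil-Copin, C. Garban and V. Tassion. Long-range models in 1D revisited. arXiv:2011.04642, 2020.

[9] Q. Wang, Z. Li, K. Chen and Z. Yao. Onset of ferromagnetic order in Ising chains. arXiv:2611.41391, 2026.

[10] É. Brunet and B. Derrida. Shift in the velocity of a front due to a cutoff. *Phys. Rev. E* 56, 1997.

[11] J. Bérard and J.-B. Gouéré. Brunet–Derrida behavior of branching-selection particle systems on the line. *Comm. Math. Phys.* 298, 2010.

[12] N. Gantert, Y. Hu and Z. Shi. Asymptotics for the survival probability in a killed branching random walk. *Ann. Inst. Henri Poincaré Probab. Stat.* 47, 2011.

[13] I. Benjamini, R. Pemantle and Y. Peres. Martin capacity for Markov chains. *Ann. Probab.* 23, 1995.

[14] T. Richardson and R. Urbanke. *Modern Coding Theory*. Cambridge University Press, 2008.

[15] E. Arıkan. Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. *IEEE Trans. Inform. Theory* 55, 2009.

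[16] U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM J. Comput.* 23, 1994.
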